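# THE PRICE OF A SINGLE CLUSTER: SHARP BOUNDS FOR SPATIALLY COHERENT ADVERSARIAL ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much an attack on a noisy image loses when all its changes must lie in one connected region. Suppose the image consists of $k$ groups on a square grid and carries Gaussian noise of level $\sigma$. Every perturbation of $\ell_2$ norm at most $\rho\sigma$, with $\rho\ge1$, can then be reproduced *exactly in distribution* by editing one connected set of $O(\rho\sqrt k(\log k)^{1/4})$ groups on average. The expected $\ell_{\infty,1}$ budget is unchanged, and nothing is assumed about the classifier or the clean data. For $\rho\le k^{0.49}$ the bound is optimal up to a constant, even if the attacker may use $k^{0.49}$ regions. For noiseless data with independent groups, we give a polynomial-time label-only attack on every classifier. Its region has expected size $O(\sqrt{k\log k})$ on planar grids and the optimal $O(\sqrt k)$ on three-dimensional grids.

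## 1 INTRODUCTION

Structured attacks try to fool a classifier while keeping their changes spatially together. Group-Structured Mirror Descent (Anonymous, 2027) partitions an image into groups $v\in V$ and bounds $\|\delta\|_{\infty,1}=\sum_v\|\delta_v\|_\infty$. Its experiments find that a few connected clusters suffice, even against adversarially trained networks. That work leaves two problems: choosing the groups adaptively, and certifying defenses against coherent perturbations.

Both problems lead to one quantity. Let $G$ be the adjacency graph of the $k$ groups, and call a connected set of vertices a *cluster*. Define

$$\operatorname{cl}(x,y)=\min\{|\Gamma|:\ \Gamma\text{ is a cluster and }x_v=y_v\text{ for all }v\notin\Gamma\}.\tag{1}$$

Thus $\operatorname{cl}(x,y)\le m$ means that merging at most $m$ contiguous groups leaves $y-x$ with at most one active group. How large an $m$ can a classifier withstand?

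Without connectivity, the critical size in the standard models is $\sqrt k$. Joining $\sqrt k$ scattered groups of a planar grid can take order $k^{3/4}$ groups, so coherence might seem to help the defender by a polynomial factor. We show that under Gaussian noise the factor is exactly $(\log k)^{1/4}$ in the worst case. There are three results.

- **Exact simulation.** Every $\ell_2$ attack applied before the noise has a single-cluster counterpart, applied after the noise, with the same output distribution (Theorem 3.1).
- **A matching defense.** In the two-Gaussian model, some classifier keeps almost the Bayes accuracy against a constant fraction of that cluster size (Theorem 4.1).
- **Adaptive grouping without noise.** For independent groups on any graph, an efficient attack grows its own cluster, of size governed by effective resistance (Theorem 3.6).

Section 2 discusses earlier work, Section 3 presents the attacks, and Section 4 presents the defense. Section 5 states what remains open. Complete proofs are in the Appendix.

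## 2 RELATED WORK

Concentration of measure forces $\ell_0$ adversarial examples of size $O(\sqrt k)$ for product distributions (Shafahi et al., 2019; Mahloujifar et al., 2019). Etesami et al. (2020) find them in polynomial time by estimating conditional probabilities, a device we reuse. Bhagoji et al. (2019) express optimal robust accuracy through couplings, and Delgosha et al. (2022) analyze $\ell_0$ attacks on Gaussian mixtures. These results do not control where the changed coordinates lie. Patch certification, such as that of Xiang et al. (2022), prescribes the shape of the region.

The closest mathematical precedent is the lamplighter walk, whose word metric is essentially (1). Peres & Revelle (2004) show that its relaxation time on a transitive graph is comparable to the maximal hitting time. For uniform bits on a planar torus, spectral concentration then gives the existence of attacks of size $O(\sqrt{k\log k})$. Theorem 3.6 makes this bound algorithmic for all product distributions and graphs. Theorems 3.1 and 4.1 show that under Gaussian noise the answer lies strictly between that bound and $\sqrt k$. Antonelli et al. (2026) recently proved that the planar lamplighter metric is not of negative type, a statement about embeddings rather than transport.

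Our proofs borrow several ideas. Lemma 3.2 is an observation of Maurey (see Eldan & Lehec, 2014). Multiscale random paths were used to hide a signal by Arias-Castro et al. (2008). Their paths are independent of the noise, whereas ours are correlated with it. Lemma 3.4 is a discrete form of the bounded variation of monotone maps (Alberti & Ambrosio, 1999). Lemma 4.2 follows the chaining method of Leighton & Shor (1989) and Talagrand (1994). Our use of electrical flows parallels the approach to random matching of Ambrosio et al. (2019).

## 3 ALGORITHMIC FRAMEWORK

Except in Section 3.3, $G$ is the grid on $V=[n]^2$, with $n\ge2$ and $k=n^2$. A group may contain any number of coordinates. The letters $c,C$ denote positive universal constants unless stated otherwise.

### 3.1 Exact Simulation by One Cluster

**Theorem 3.1.** *Let $u$ be any perturbation, let $\sigma>0$, and put $\rho=\max\{1,\|u\|_2/\sigma\}$. There is a coupling of $X\sim\mathcal N(0,\sigma^2I)$ and $Y\sim\mathcal N(u,\sigma^2I)$ such that*

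$$\mathbb E\operatorname{cl}(X,Y)\le C\rho\sqrt k(\log k)^{1/4},\qquad \mathbb E\|Y-X\|_{\infty,1}=\|u\|_{\infty,1}.$$

**PROOF SKETCH**

We turn $u$ into a sparse vector along a martingale. The noise can absorb any martingale whose quadratic variation is bounded in every direction.

**Lemma 3.2 (Maurey).** *Let $(M_t)_{t\le T}$ be a continuous vector martingale with $M_0=0$ and $[M]_T\preceq4I$ almost surely. Let $Z$ be an independent standard Gaussian vector. Then both vectors $\pm M_T/2+(I-[M]_T/4)^{1/2}Z$ are standard Gaussian.*

First let $u$ be constant. We cut the image into strips and, in each strip, concentrate $u$ on a random curve revealed from coarse scales to fine ones. Suppose each scale changes the slope of the curve by about $\beta$. The increments at different scales are almost orthogonal, so Lemma 3.2 applies with about $\rho/\sqrt\beta$ strips. The slopes add in squares, so each curve has length $O(n)$ when $\beta^2\log n\le1$. These two requirements give the exponent $1/4$.

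**Proposition 3.3.** *Let $N\ge4$ be a power of two and $\rho\ge1$. On the torus $\mathbb Z_N^2$, one can couple $\tilde X\sim\mathcal N(0,I)$, $\tilde Y\sim\mathcal N((\rho/N)\mathbf 1,I)$ and a connected subgraph $\Gamma$ so that:*

1. *$\tilde Y-\tilde X$ is nonnegative and supported on the vertices of $\Gamma$;*
2. *each edge belongs to $\Gamma$ with probability at most $C\rho(\log N)^{1/4}/N$.*

For general $u$, we represent group $v$ by a number of torus sites that grows with $\|u_v\|_2^2$. An optimal assignment keeps neighboring sites close on average, whatever these numbers are.

**Lemma 3.4.** *Let $(K_v)_{v\in V}$ be positive integers with sum $N^2$. There is a map $\pi:\mathbb Z_N^2\to V$ with $|\pi^{-1}(v)|=K_v$ and*

$$\sum_{\text{edges }zz'}\|\pi(z)-\pi(z')\|_1\le CNn.$$

### 3.2 Application to Coherent Adversarial Attacks

Let $(x_0,s)$ be a clean image and its label, with any joint distribution. A measurable classifier $f$ receives $X=x_0+\sigma Z$, where $Z$ is independent standard Gaussian noise. Clipping and quantization may be included in $f$, since they cannot enlarge the set of changed groups.

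**Corollary 3.5.** *Let $u=u(x_0,s)$ be any measurable attack with $\|u\|_2\le\rho\sigma$, where $\rho\ge1$. For every $m\ge1$,*

$$\mathbb P\big[\exists y:\operatorname{cl}(X,y)\le m,\ f(y)\ne s\big]\ge\mathbb P\big[f(x_0+u+\sigma Z)\ne s\big]-\frac{C\rho\sqrt k(\log k)^{1/4}}m.$$

*Proof.* Condition on $(x_0,s)$ and translate the coupling of Theorem 3.1 by $x_0$. Take $y=Y$ and apply Markov's inequality. ∎

The same proof covers targeted attacks.

### 3.3 A Black-Box Attack Without Noise

Now let $G=(V,E)$ be any connected graph on $V=\{1,\dots,k\}$, with $k\ge2$. Fix a root $o$. Let $\theta_v$ be the unit electrical flow from $v$ to $o$, so that $\|\theta_v\|_2^2$ is the effective resistance between them. Put

$$H=|E|\max_v\|\theta_v\|_2^2.$$

Effective resistances are $O(\log k)$ on square grids and $O(1)$ on cubic grids of fixed dimension at least three (Chandra et al., 1996). Hence $H=O(k\log k)$ and $H=O(k)$, respectively.

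**Theorem 3.6.** *Let $\mu$ be a product distribution over the groups, and let $A$ be a target class with $\mu(A)\ge p$. Given $p$ and $\eta\in(0,1)$, an algorithm using samples from $\mu$ and membership queries to $A$ runs in time $\operatorname{poly}(k,1/p,1/\eta)$. On input $x\sim\mu$, it returns $y$ with*

$$\mathbb P(y\in A)\ge1-\eta,\qquad\mathbb E\operatorname{cl}(x,y)\le C\sqrt H\log(e/p).$$

Appendix C reduces to the uniform distribution on $[Q]^k$, with $Q$ polynomially large. Write $\mathbb E_v$ for averaging over coordinate $v$. Draw reference images $z^1,\dots,z^S$ once, and define

$$\hat a_v(y)=\frac1S\sum_{i=1}^S\mathbf 1_A(y_{\le v},z^i_{>v}),\qquad g_v=\hat a_v-\mathbb E_v\hat a_v,\qquad h=\sum_vg_v,\qquad F=\sum_vg_v\theta_v.\tag{2}$$

For each image $y$, the vector $F(y)$ is a flow on $G$. The attack follows this flow.

**Algorithm 1: Growing a cluster**

1. Start at $(y,v)=(x,o)$.
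2. If $y\in A$, return $y$.
3. Choose one action with probability proportional to its weight, then go to step 2.
   - Move to a neighbor $w$, with weight $F(y)(v,w)_+$.
   - Rewrite group $v$, with weight $g_v(y)_-$. Draw the new value $b$ proportionally to $g_v(y_{-v},b)_+$.
   - If $v=o$, quit, with weight $h(y)_+$.

The algorithm also quits if all weights vanish or after $\lceil20k^3/(p\eta)\rceil$ steps. On quitting it returns $x$.

## 4 OPTIMALITY

Consider the two-Gaussian model with one pixel per group:

$$X=s\,\frac\rho n\mathbf 1+Z,\qquad s\text{ uniform on }\{-1,1\}.\tag{3}$$

Its Bayes accuracy is $\Phi(\rho)$, where $\Phi$ is the standard normal distribution function. Apply Corollary 3.5 with $u=-x_0$. No classifier has robust accuracy above $1/2+\eta$ against one cluster of size $C\eta^{-1}\rho\sqrt k(\log k)^{1/4}$. The next theorem matches this order.

**Theorem 4.1.** *Fix $\alpha,\eta\in(0,1)$. There is $c=c(\alpha,\eta)>0$ such that, for all large $n$ and all $1\le\rho\le n^{1-\alpha}$, some classifier for (3) has accuracy at least $\Phi(\rho)-\eta$ against arbitrary changes to at most $n^{1-\alpha}$ clusters of total size*

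$$m\le c\rho\sqrt k(\log k)^{1/4}.$$

For comparison, coupling each pixel maximally changes only $O(\rho\sqrt k)$ scattered pixels on average.

**PROOF SKETCH**

An attacker who moves the total brightness must create an excess that is visible around its clusters at every scale. We test for this with a logarithmic potential.

Let $R\le L$ be powers of two. A *chain* is a sequence $\gamma\in V^L$ with $|\gamma_{t+1}-\gamma_t|\le1$ whenever $R$ does not divide $t$. Distances are Euclidean. Define

$$\phi_\gamma(v)=\log_+\frac R{1+\operatorname{dist}(v,\gamma)}.$$

This function equals $\log R$ on the chain, so it amplifies changes there by a full logarithm. Noise gains only three quarters of a logarithm.

**Lemma 4.2.** *Suppose $n\ge3$ and $\log n\le R\le L\le n^3$. With probability at least $1-C/n$, every chain satisfies*

$$|\langle Z,\phi_\gamma\rangle|\le CL(\log n)^{3/4}.$$

*Moreover, $\|\phi_\gamma\|_1\le CLR$.*

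The same obstruction applies to Theorem 3.6.

**Corollary 4.3.** *For large $n$, the standard Gaussian measure on $\mathbb R^V$ has two sets of measure at least $1/10$ between which $\operatorname{cl}\ge c\sqrt k(\log k)^{1/4}$.*

## 5 CONCLUSION

On noisy planar images, confining an attack to one region raises its worst-case size from order $\rho\sqrt k$ to order $\rho\sqrt k(\log k)^{1/4}$. For independent groups on cubic grids of dimension at least three, it costs only a constant factor. Indeed, for fixed $p$, Theorem 3.6 then matches the $\sqrt k$ changes needed to overturn a majority vote.

For arbitrary classifiers on noiseless planar product distributions, we have not determined the exponent of the logarithm. Our results place it between $1/4$ and $1/2$. We also claim no running time for the attack of Corollary 3.5 or the classifier of Theorem 4.1. Finally, our clusters may be thin and may contain unchanged groups, so the results do not rule out stronger defenses against square patches.

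## A OMITTED PROOFS: EXACT SIMULATION

### Proof of Lemma 3.2

Integrate out $Z$. The Laplace transform of either vector at $z$ is

$$e^{|z|^2/2}\,\mathbb E\exp\Big(\pm\tfrac12\langle z,M_T\rangle-\tfrac18z^\top[M]_Tz\Big).$$

The expectation equals one by Novikov's criterion. ∎

### Proof of Proposition 3.3

Put $\beta=(\log_2N)^{-1/2}$, and let $c_0\le1$ be a small constant fixed below. If $c_0N\sqrt\beta/\rho<2$, use the translation coupling and let $\Gamma$ be the whole torus.

Otherwise, let $w=2^J$ be the largest power of two at most $c_0N\sqrt\beta/\rho$. Cut the torus into $N/w$ strips with $N$ columns and $w$ rows. We couple the strips independently.

**The curve.** For $0\le j\le J$, put $r_j=w2^{-j}$ and $\ell_j=r_j/\beta\ge1$. For $b\in\mathbb Z$, define

$$\kappa_{j,b}(t)=\cos\Big(\frac\pi2(t/\ell_j-b)\Big)\mathbf 1\{|t/\ell_j-b|\le1\}.$$

The vector $(\kappa_{j,b}(t))_b$ has norm one and is $\pi/(2\ell_j)$-Lipschitz in $t$. With independent Brownian motions $B_{j,b}$, set

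$$\gamma(t)=\sum_{j=0}^Jr_j\sum_b\kappa_{j,b}(t)B_{j,b}(1),\qquad t\in[N].$$

Then

$$\mathbb E|\gamma(t+1)-\gamma(t)|^2\le(\pi/2)^2\beta^2(J+1)\le C.\tag{4}$$

**The perturbation.** Fold the real line into the strip by $\operatorname{fold}(a)=\operatorname{dist}(a,2(w-1)\mathbb Z)$. Define

$$\chi(a)_y=(1-|\operatorname{fold}(a)-y|)_+,\qquad y=0,\dots,w-1.$$

This is a probability vector supported on at most two adjacent rows. It is $2$-Lipschitz in $a$ for the $\ell_1$ norm.

Let $\chi_q$ be the convolution of $\chi$ with the centered Gaussian density $p_q$ of variance $q$. Every $\gamma(t)$ has variance $q_0=\sum_jr_j^2\in[w^2,2w^2]$. Consequently $\chi_{q_0}(0)_y\ge c/w$ for every row $y$.

Let $\Lambda$ be diagonal with entries $(\rho/N)/\chi_{q_0}(0)_y$. Define column $t$ of the perturbation by $\delta_t=\Lambda\chi(\gamma(t))$. Then

$$\delta\ge0,\qquad\mathbb E\delta=(\rho/N)\mathbf 1,\qquad\|\Lambda\|\le C\rho w/N.$$

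**The martingale.** Run the Brownian motions of level $j$ during the time interval $[j,j+1]$. Let $M$ be the martingale of conditional expectations of $\delta-\mathbb E\delta$.

At time $j+\tau$, the conditional law of $\gamma(t)$ is Gaussian. Call its mean $\gamma^{j,\tau}(t)$. Its variance is

$$q=(1-\tau)r_j^2+\sum_{i>j}r_i^2.$$

For a vector $z$ with columns $z_t$, Itô's formula gives

$$d\langle z,M\rangle=r_j\sum_b\Big(\sum_t\kappa_{j,b}(t)\big\langle\Lambda z_t,\chi_q'(\gamma^{j,\tau}(t))\big\rangle\Big)\,dB_{j,b}(\tau).$$

The martingale is continuous at the final time because $\chi$ is Lipschitz.

Put $\psi_{j,\tau,t}=r_j^{3/2}\chi_q'(\gamma^{j,\tau}(t))$. Each $\kappa_{j,b}$ is supported on at most $3\ell_j$ columns, and $\sum_b\kappa_{j,b}^2=1$. Cauchy–Schwarz therefore yields

$$z^\top[M]_{J+1}z\le\frac3\beta\int_0^1\sum_t\sum_{j=0}^J\langle\Lambda z_t,\psi_{j,\tau,t}\rangle^2\,d\tau.\tag{5}$$

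**Almost orthogonality.** We claim that, on every sample path,

$$\|\psi_{j,\tau,t}\|_1\le Cr_j^{1/2},\qquad\|\psi_{j,\tau,t}\|_\infty\le Cr_j^{-1/2}.\tag{6}$$

For $j=J$ we have $r_j=1$, and (6) follows from the Lipschitz bound on $\chi$.

For $j<J$ we have $r_j^2/4\le q\le2r_j^2$. The first bound follows from $\|\chi_q'\|_1\le\int|p_q'|\le Cq^{-1/2}$. For the second, each coordinate of $\chi$ has integral at most $2$ over a period, whose length is at least $w\ge\sqrt q/2$. Also $|p_q'(a)|\le Cq^{-1}e^{-a^2/(4q)}$. Summing over periods gives $\|\chi_q'\|_\infty\le C/q$, which proves (6).

Fix $\tau$ and $t$. Pair the $\ell_\infty$ bound at the coarser scale with the $\ell_1$ bound at the finer scale to get

$$|\langle\psi_{i,\tau,t},\psi_{j,\tau,t}\rangle|\le C2^{-|i-j|/2}.$$

The Gram matrix of these vectors has bounded absolute row sums, hence bounded operator norm. The sum over $j$ in (5) is thus at most $C|\Lambda z_t|^2$. For $c_0$ small enough,

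$$[M]_{J+1}\preceq\frac C\beta\Big(\frac{\rho w}N\Big)^2I\preceq4I.$$

**The coupling.** Let $Z^\pm$ be the two vectors of Lemma 3.2. Set $\tilde X=Z^-$ and $\tilde Y=Z^++\mathbb E\delta$. They have the required laws, and $\tilde Y-\tilde X=\delta$.

In each strip, join the supports of consecutive columns by lattice paths. Folding is $1$-Lipschitz, so by (4) this takes $O(N)$ edges in expectation. Add one full column of the torus to connect the strips. The resulting graph $\Gamma$ has at most

$$CN^2/w\le C\rho N(\log N)^{1/4}$$

edges in expectation.

Finally, apply one independent uniform translation of the torus to $(\tilde X,\tilde Y,\Gamma)$. Both Gaussian laws are preserved. Each edge now belongs to $\Gamma$ with probability at most the expected number of edges divided by $N^2$. ∎

### Proof of Lemma 3.4

Identify the sites with $[N]^2$. Among maps with the prescribed fiber sizes, choose $\pi$ maximizing $\sum_z\langle z,\pi(z)\rangle$.

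Duality for the transportation problem gives prices $b_v$ such that $\pi(z)$ attains the maximum in $\Psi(z)=\max_v(\langle z,v\rangle-b_v)$. Thus $\pi(z)$ is a subgradient of $\Psi$ at $z$, and

$$\mathcal B(z,z')=\Psi(z')-\Psi(z)-\langle\pi(z),z'-z\rangle\ge0.$$

For $e\in\{(1,0),(0,1),(1,1),(1,-1)\}$, we have

$$\mathcal B(z,z+e)+\mathcal B(z+e,z)=\langle\pi(z+e)-\pi(z),e\rangle.\tag{7}$$

The right side telescopes along each of at most $2N$ lines, with sum at most $2n$ on each. Hence the sum of $\mathcal B$ over all horizontally, vertically or diagonally adjacent pairs is $O(Nn)$.

Consider an edge $zz'$ of the square $[N]^2$. Equation (7) controls the component of $\pi(z')-\pi(z)$ along the edge. For the other component, choose a neighbor $z''$ of $z'$ in a perpendicular direction. The three-point identity gives

$$\langle\pi(z')-\pi(z),z''-z'\rangle=\mathcal B(z,z'')-\mathcal B(z,z')-\mathcal B(z',z'').$$

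Take absolute values and sum over edges. Each term $\mathcal B$ is used a bounded number of times, so the total is $O(Nn)$. The $2N$ wraparound edges add at most $4Nn$. ∎

### Proof of Theorem 3.1

Scale so that $\sigma=1$. Choose a power of two $N\in[2n,4n)$. The integers

$$K_v=1+\lfloor n^2\|u_v\|_2^2/\rho^2\rfloor$$

sum to at most $2n^2$. Increase one of them to make the sum $N^2$, and take $\pi$ from Lemma 3.4. Apply Proposition 3.3 with parameter $\rho N/n$, so that each torus site is shifted by $\rho/n$.

Put $\lambda_v=n\|u_v\|_2/(\rho\sqrt{K_v})\le1$. With independent standard Gaussians $\xi_v$, define the component of $X_v$ along $u_v$ to be

$$\frac{\lambda_v}{\sqrt{K_v}}\sum_{z\in\pi^{-1}(v)}\tilde X_z+\sqrt{1-\lambda_v^2}\,\xi_v.$$

If $u_v=0$, any direction will do. Define the same component of $Y_v$ using $\tilde Y$ and the same $\xi_v$. Give $X_v$ and $Y_v$ common independent standard Gaussian components in the orthogonal directions.

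The fibers of $\pi$ are disjoint, so $X\sim\mathcal N(0,I)$ and $Y\sim\mathcal N(u,I)$. Each $Y_v-X_v$ is a nonnegative multiple of $u_v$ with mean $u_v$. This proves the $\ell_{\infty,1}$ identity.

The two images differ only on $\pi(\Gamma)$. For each edge $zz'$ of $\Gamma$, join $\pi(z)$ to $\pi(z')$ by a shortest grid path. The union is a cluster containing $\pi(\Gamma)$. Its expected size is at most

$$1+\frac{C\rho(\log N)^{1/4}}N\cdot CNn\le C\rho\sqrt k(\log k)^{1/4}.\qquad∎$$

## B OMITTED PROOFS: OPTIMALITY

### Proof of Lemma 4.2

Give sequences the norm $\|\gamma\|_L^2=L^{-1}\sum_t|\gamma_t|^2$.

**Size of the potential.** For a power of two $r<R$, divide the times into $L/r$ consecutive intervals of length $r$. No interval contains a jump.

Consider the pixels with $r\le1+\operatorname{dist}(v,\gamma)<2r$. Assign each to an interval containing a nearest point of $\gamma$. An interval receives at most $49r^2$ pixels, and $\phi_\gamma\le\log(R/r)$ on them. Summing over $r$ gives

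$$\|\phi_\gamma\|_1+\|\phi_\gamma\|_2^2\le CLR.\tag{8}$$

**Continuity of the potential.** We prove that any two chains satisfy

$$\|\phi_\gamma-\phi_{\gamma'}\|_2^2\le CL\epsilon,\qquad\epsilon=\|\gamma-\gamma'\|_L.\tag{9}$$

By symmetry, it suffices to sum over pixels at least as close to $\gamma$ as to $\gamma'$. Put $D_t=|\gamma_t-\gamma_t'|$ and $D_I=\max_{t\in I}D_t$. The pixels at scale $r$ contribute at most

$$\Sigma_r=49r^2\sum_I\log^2(1+D_I/r).$$

Within an interval, $D_t$ changes by at most $2$ per step. It is therefore at least $D_I/2$ at $\min\{D_I/4,r\}$ or more times in $I$. It follows that

$$\sum_ID_I^2\min\{D_I,r\}\le16L\epsilon^2.$$

Suppose $r\ge\epsilon$. Apply Hölder's inequality to the intervals with $D_I\le r$, and bound the others directly:

$$\Sigma_r\le49\sum_ID_I^2\le C(L/r)^{1/3}(L\epsilon^2)^{2/3}+CL\epsilon^2/r\le CL\epsilon(\epsilon/r)^{1/3}.$$

Suppose $r<\epsilon$. The average of the $D_I$ is at most $\epsilon+2r\le3\epsilon$. Using $\log^2(1+a)\le C\sqrt a$ and concavity, we obtain

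$$\Sigma_r\le CL\epsilon(r/\epsilon)^{1/2}.$$

Both bounds sum geometrically over $r$. This proves (9).

**Approximating chains.** Write $L=2^J$ and $L/R=2^{j_0}$. Expand each of the $L/R$ pieces of $\gamma$ in the eigenbasis of the path Laplacian. Its eigenvalues are

$$4\sin^2\frac{\pi a}{2R}\ge(a/R)^2,\qquad0\le a<R.$$

For $j_0\le i<J$, let $\Delta_i$ collect the frequencies $2^{i-j_0}\le a<2^{i-j_0+1}$ from all pieces. It lies in a space of dimension $2^{i+1}$. Since steps within pieces have length at most one, the numbers $e_i=2^i\|\Delta_i\|_L/L$ satisfy $\sum_ie_i^2\le1$.

For $j_0\le j\le J$, define

$$b_j=J^{-1}+\sum_i2^{-|i-j|/2}e_i.$$

Young's convolution inequality gives $\sum_jb_j^2\le C$.

Let $j_1=j_0+\lceil\log_2\log n\rceil$, which is at most $J$. For $j_1\le j\le J$, encode $\gamma$ by the following data.

1. The power of two $b$ with $b_j\le b<2b_j$. There are $O(\log(2J))$ choices.
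2. The mean of every piece, to accuracy $1/J$. There are at most $\exp(C2^{j_0}\log n)$ choices.
3. Each $\Delta_i$ with $i\le j$, to accuracy $bL2^{-j}2^{-(j-i)}$. Since $\|\Delta_i\|_L\le bL2^{-j}2^{3(j-i)/2}$, a volume bound allows a net of at most $\exp(C2^i(1+j-i))$ points.

There are at most $\exp(C2^j)$ codes in total. The omitted blocks satisfy $\sum_{i>j}\|\Delta_i\|_L\le CbL2^{-j}$ for every chain with this value of $b$.

Choose one chain for each code that occurs. Let $\gamma^{(j)}$ be the one with the same code as $\gamma$. Then

$$\|\gamma-\gamma^{(j)}\|_L\le Cb_jL2^{-j}.\tag{10}$$

Put $\gamma^{(J+1)}=\gamma$. There are at most $n^{2L/R}5^L\le\exp(C2^J)$ chains, so the count also holds at this last level.

**Chaining.** Apply the Gaussian tail bound and a union bound over all pairs of representatives at consecutive levels. Outside an event of probability $C\sum_{j\ge j_1}e^{-2^j}\le C/n$, we have, for all $\gamma$ and $j_1\le j\le J$,

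$$|\langle Z,\phi_{\gamma^{(j+1)}}-\phi_{\gamma^{(j)}}\rangle|\le C2^{j/2}\|\phi_{\gamma^{(j+1)}}-\phi_{\gamma^{(j)}}\|_2,$$

$$|\langle Z,\phi_{\gamma^{(j_1)}}\rangle|\le C2^{j_1/2}\|\phi_{\gamma^{(j_1)}}\|_2.$$

Sum these inequalities and use (8)–(10):

$$|\langle Z,\phi_\gamma\rangle|\le CL\sqrt{\log n}+CL\sum_j\sqrt{b_j}.$$

Finally, Hölder's inequality gives

$$\sum_j\sqrt{b_j}\le(J+1)^{3/4}\Big(\sum_jb_j^2\Big)^{1/4}\le C(\log n)^{3/4}.\qquad∎$$

### Proof of Theorem 4.1

Choose a power of two $R\in(n^\alpha/2,n^\alpha]$. Let $L$ be the least power of two at least $4m+2n$. For large $n$, Lemma 4.2 applies. Let $\mathcal T$ be the set of noise vectors satisfying its conclusion, and define

$$A_s=\Big\{s\frac\rho n\mathbf 1+z:\ z\in\mathcal T,\ s\sum_vz_v\ge-(1-\eta/2)\rho n\Big\}.$$

Given the label $s$, this set has probability at least $\Phi((1-\eta/2)\rho)-C/n$. Since $\rho\Phi'(\rho/2)\le1$, that is at least $\Phi(\rho)-\eta$ for large $n$.

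Suppose one image can be reached by allowed attacks from both $x\in A_+$ and $x'\in A_-$. Then $x-x'$ is supported on at most $2n^{1-\alpha}$ clusters of total size at most $2m$. Traverse a spanning tree of each cluster, and pad each traversal to a multiple of $R$. This takes at most $4m+2n\le L$ positions. So some chain $\gamma$ covers the support.

Since $\phi_\gamma=\log R$ on that support,

$$\eta\rho n\log R\le\langle x-x',\phi_\gamma\rangle\le\frac{2\rho}n\,CLR+CL(\log n)^{3/4}\le CL(\log n)^{3/4}.$$

The last step uses $\rho R\le n$. But $L\le8m+4n$, so this inequality fails when $c(\alpha,\eta)$ is small and $n$ is large.

Label an image $+1$ exactly when it can be reached from $A_+$. This classifier is correct under every allowed attack on $A_+$ or $A_-$. ∎

### Proof of Corollary 4.3

Take $m=c\sqrt k(\log k)^{1/4}$, and choose $R,L,\mathcal T$ as above with $\alpha=1/2$. The sets $\mathcal T\cap\{\pm\sum_vz_v\ge n\}$ have measure at least $\Phi(-1)-C/n\ge1/10$.

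If a point of one set and a point of the other differed only within a cluster of size at most $m$, the same calculation would give $2n\log R\le CL(\log n)^{3/4}$. This is false for small $c$ and large $n$. ∎

## C IMPLEMENTATION OF THE BLACK-BOX ATTACK

### Proof of Theorem 3.6

**Reducing the alphabet.** Put $Q=\lceil16k^2/(p^2\eta)\rceil$. For each group, draw $Q-1$ fresh values and insert $x_v$ at a uniform position. Conditional on this table, $x$ is represented by a uniform element of $[Q]^k$.

Let $a$ be the fraction of table images in $A$. Then $\mathbb Ea=\mu(A)$. Two random table images share an entry with probability at most $k/Q$, so $\operatorname{Var}a\le k/Q$. By Chebyshev's inequality, $a\ge p/2$ except with probability $\eta/(4k)$.

The exceptional event adds at most one to the expected cluster size. From now on, fix a table with $a\ge p/2$ and let $\mu$ be uniform on $[Q]^k$.

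**Bounding the flow.** Algorithm 1 uses only ratios of weights. In the analysis we may therefore divide $g_v$, $h$ and $F$ by $a$.

Let $a_v(y)=\mu(A\mid y_{\le v})$, with $a_0=a$, and let $g_v^*=(a_v-a_{v-1})/a$. Define $h^*$ and $F^*$ from $g^*$ as in (2). Then $h^*=\mathbf 1_A/a-1$.

For fixed reference images, the functions

$$g_v-g_v^*=(I-\mathbb E_v)(\hat a_v-a_v)/a$$

are martingale differences under $\mu$. Put $\zeta^2=\sum_v\mathbb E_\mu(g_v-g_v^*)^2$. Averaging over the reference images gives $\mathbb E\zeta^2\le k/(Sp^2)$. Choose a polynomially large $S$ such that $\mathbb E\zeta\le\eta/(8k)$. By orthogonality and Cauchy–Schwarz,

$$\mathbb E_\mu|h-h^*|\le\zeta,\qquad\mathbb E_\mu\|F-F^*\|_1\le\zeta\sqrt H.\tag{11}$$

We use the weak-type inequality of Burkholder (1991). If a Hilbert-valued martingale $U$ starts at zero and its increments are bounded in norm by those of a real martingale $f$, then $\mathbb P(\|U_k\|\ge t)\le2\mathbb E|f_k|/t$.

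Apply it to $f_v=a_v/a$ and $U_v=\sqrt{|E|/H}\sum_{w\le v}g_w^*\theta_w$. Orthogonality also gives $\mathbb E\|U_k\|_2^2\le1/a$. Hence

$$\mathbb P(\|U_k\|_2\ge t)\le\min\{1,\ 2/t,\ 1/(at^2)\}.$$

Integrating over $t$ and using (11), we obtain

$$\mathbb E_\mu\|F\|_1\le\sqrt H\,\big(2+2\log(1/a)+\zeta\big).\tag{12}$$

**Following the flow.** The net outflow of $F(y)$ at $v$ is $g_v(y)-\mathbf 1_{v=o}h(y)$. So the total weight of the actions at $(y,v)$ can be written in two ways:

$$\begin{aligned}W(y,v)&=\sum_wF(y)(v,w)_++g_v(y)_-+\mathbf 1_{v=o}h(y)_+\\&=\sum_wF(y)(w,v)_++g_v(y)_++\mathbf 1_{v=o}h(y)_-.\end{aligned}$$

Let $P$ be the substochastic kernel of step 3, ignoring the stop at $A$ and the step limit. Let $\iota$ put mass $\mu(y)h(y)_-$ on $(y,o)$.

Since $\mathbb E_vg_v=0$, rewriting from the measure $\mu W$ delivers exactly $\mu(y)g_v(y)_+$ to $(y,v)$. The second expression for $W$ thus says that $\mu W=\iota+(\mu W)P$. Iterating gives

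$$\sum_{t\ge0}\iota P^t\le\mu W.\tag{13}$$

Stopping earlier only lowers the left side.

Inputs in $A$ need no change. Split the remaining input measure into $\mu\mathbf 1_{A^c}\min\{1,h_-\}$ and a remainder. Since $h^*=-1$ outside $A$, the remainder has mass at most $\zeta$ by (11). The first part is dominated by $\iota$. For that part, (13) shows that states of zero weight are never reached, and that:

- the probability of choosing to quit is at most $\mathbb E_\mu[\mathbf 1_{A^c}h_+]\le\zeta$;
- the expected number of moves is at most $\mathbb E_\mu\|F\|_1$;
- the expected number of rewrites is at most $\sum_v\mathbb E_\mu|g_v|$.

We have $|g_v|\le2/p$ and $H\le k^3$. Moves and rewrites therefore number at most $4k^3/p$ in expectation, and the step limit is reached with probability at most $\eta/5$. The total failure probability is at most

$$\eta/(4k)+2\mathbb E\zeta+\eta/5\le\eta.$$

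Each step takes polynomial time and at most $kQS+1$ membership queries.

Every changed group lies on the trace of the walk, which is a cluster. Its expected size is at most $1+\mathbb E_\mu\|F\|_1+k\zeta$. Averaging over the reference images and applying (12) completes the proof. ∎
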